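\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\MQE}{\mathrm{MQE}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Closed-Loop State Probing with Exact Risk Control\\ and Second-Order Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A remote controller that pays for each observation of the state must decide when a prediction is good enough to act on. Online conformal state probing (OCSP) keeps the missed query error (MQE) of such a controller below a target $\alpha$ plus a vanishing slack, but has no guarantee on the number of probes. We give a policy that, with probability $1-\delta$, keeps the MQE at most $\alpha$ at all times, for arbitrary dynamics and any state predictor. In an unknown Markov decision process that is irreducible and has outages under continuous probing, the same policy uses on average at most $q^*T+C\,T^{2/3}\log^{1/3}(2/\delta)+\bO(T^{2/3})$ probes in $T$ steps. Here $q^*$ is the optimal closed-loop probing rate and $C$ is an explicit constant. A converse shows that, for every such process and all but finitely many $\alpha$, no policy with a worst-case MQE guarantee improves on $q^*$ or on $C$, even if it knows the process and is allowed the slack of OCSP. We also show that OCSP can exceed $q^*$ by a factor arbitrarily close to $1/\alpha$, even with an exact predictor.
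\end{abstract}

\section{Introduction}

A controller that runs far from the device it steers sees the state of the device only when it asks for it. Every omitted request may hide an \emph{outage}, that is, a step at which acting on the predicted state is much worse than acting on the true one. The \emph{missed query error} (MQE), introduced by Kiyani et al.\ \cite{kiyani} under the name missed-support error, is the share of outages that go unprobed. Talli, Popovski and Simeone \cite{ocsp} brought this criterion to closed-loop control. Their policy, online conformal state probing (OCSP), thresholds a predicted outage probability and explores with a fixed probability $\rho_0$. Their main result \cite[Prop.~1]{ocsp} holds for arbitrary dynamics. It bounds the MQE at a given time $T$, with probability $1-\delta$, by the target $\alpha$ plus a slack of order $(\rho_0N_T)^{-1/2}$ up to logarithms, where $N_T$ counts the outages.

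Since probing at every step has zero MQE, the value of such a guarantee depends on its cost, and neither \cite{kiyani} nor \cite{ocsp} bounds the number of probes of its online policy. Two features make this difficult. The errors to be controlled are exactly those that are never observed. Moreover, a probe changes the action, and with it the later states, predictions and outages.

In this paper we remove the slack and determine the cost to second order, using the model and benchmark of Sec.~\ref{sec:model}. Our policy, \emph{certified-reserve state probing} (CRSP, Sec.~\ref{sec:crsp}), satisfies
\[
\PP[\MQE_t\le\alpha\text{ for all }t]\ge1-\delta
\]
in every environment (Proposition~\ref{prop:valid}). In an unknown Markov decision process (MDP), for polynomially small $\delta$, its number of probes $Q_T$ satisfies
\begin{equation}\label{eq:main}
\E Q_T\le q^*T+(C+o(1))\,T^{2/3}\log^{1/3}(1/\delta)
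\end{equation}
(Proposition~\ref{prop:upper}). For each MDP and all but finitely many $\alpha$, the reverse inequality holds for every policy with a worst-case guarantee, even one that knows the MDP and has the slack of \cite{ocsp} (Proposition~\ref{prop:lower}). To this order, therefore, it costs nothing to remove the slack, to cover all times at once, or to learn the dynamics. Sec.~\ref{sec:examples} evaluates $C$ in an example and shows that OCSP can miss even the first term by a factor close to $1/\alpha$.

The closest efficiency results concern observed errors. Gollapudi et al.\ \cite{gollapudi} combine adversarial validity with efficiency on i.i.d.\ inputs, seeing success or failure in every round. Yeh et al.\ \cite{yeh} obtain a zero safety gap and sublinear regret against a fixed decision, again with observed safety losses. Optimal sampling of Markov systems \cite{pragmatic,cosandal} accounts for the effect of a sample on the future, but relies on the model being correct. The exponent $2/3$ is familiar from learning with paid feedback \cite{cls,skalse}. We are not aware of an earlier closed-loop optimality result, or of a sharp constant, under a distribution-free MQE constraint.

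CRSP borrows several ideas. A budget protected by a safe fallback is used in conservative bandits \cite{conservative}. Martingale certificates with control variates and variance-optimal sampling appear in active risk control and inference \cite{xu,zrnic}, and our exploration rates are a form of Neyman allocation. The benchmark is the usual linear program for constrained MDPs \cite{altman}, and the converse is a change of measure in the tradition of \cite{graves}.

\section{System Model}\label{sec:model}

We use the protocol of \cite{ocsp}. States $s_t$ and actions $a_t$ lie in finite sets $\mc S$ and $\mc A$, and the utilities $U_t(s,a)$ are known. From past observations, a given predictor forms a belief $b_t$ over $\mc S$. The candidate action $\hat a_t$ maximizes the expected utility under $b_t$, and the outage indicator for a tolerance $R_{\max}$ is
\[
O_t=\mathbf 1\big[\max_aU_t(s_t,a)-U_t(s_t,\hat a_t)>R_{\max}\big].
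\]
A \emph{policy} computes a probability $p_t$ from past observations and draws $P_t\sim\mathrm{Bernoulli}(p_t)$ with fresh randomness. If $P_t=1$, the agent sees $s_t$, and hence $O_t$, and plays a maximizer of $U_t(s_t,\cdot)$. Otherwise it sees nothing and plays $\hat a_t$. Ties are broken in a fixed way, and the initial state $s_0$ counts as probed. An \emph{environment} draws $s_t$ from an arbitrary distribution, which may depend on all earlier states, actions and probes.

Let $Q_t=\sum_{t'=1}^tP_{t'}$, $N_t=\sum_{t'=1}^tO_{t'}$ and $\MQE_t=N_t^{-1}\sum_{t'=1}^tO_{t'}(1-P_{t'})$, with $\MQE_t=0$ if $N_t=0$. Fix $\alpha\in(0,1)$ and put $\beta=\alpha/(1-\alpha)$. The \emph{reserve}
\begin{equation}\label{eq:reserve}
B_t=\sum_{t'=1}^tO_{t'}\big(\beta P_{t'}-(1-P_{t'})\big)=\frac{N_t(\alpha-\MQE_t)}{1-\alpha}
\end{equation}
is nonnegative exactly when $\MQE_t\le\alpha$.

\head{Benchmark.} The \emph{context} $x_t=(i,k)$ consists of the last probed state $i$ and its age $k\ge1$. We fix a timeout $K\ge2$ and require a probe at age $K$, so that contexts lie in $\mc X=\mc S\times\{1,\dots,K\}$. Policies without a timeout are treated at the end of Sec.~\ref{sec:crsp}.

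Cost is assessed in the setting of the experiments in \cite{ocsp}: the state follows an MDP, the utility does not depend on $t$, and the belief is a function of the context. The belief need not be calibrated. The actions taken since the last probe are then determined by $x_t$. Hence, under any policy, the law of $s_t$ given the earlier observations is a distribution $G_{x_t}$ that depends only on the context, and $O_t=O(x_t,s_t)$ for a fixed function $O$. Write
\[
o_x=\sum_jG_x(j)O(x,j),\qquad v_x=o_x(1-o_x),\qquad r_{(i,k)}=\beta o_{(i,k)}-\sum_{l<k}o_{(i,l)}.
\]

\begin{assumption}\label{ass}
The system is an MDP as just described, the stochastic matrix with rows $G_{(i,1)}$ is irreducible, and $o_{(i,1)}>0$ for some $i$.
\end{assumption}

Thus continuous probing visits every state and encounters outages. Nothing is assumed about the mixing of other policies, and the MQE guarantee does not use Assumption~\ref{ass}.

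Let $y_x$ be the long-run frequency of probes at context $x$. The possible frequencies form the polytope
\[
\mc Y=\Big\{y\in\mathbb R_+^{\mc X}:\ \sum_{i,k}k\,y_{(i,k)}=1,\quad \sum_ky_{(j,k)}=\sum_xy_xG_x(j)\ \text{ for all }j\Big\}.
\]
The frequency of unprobed visits to $(i,k)$ is $z_{(i,k)}=\sum_{l>k}y_{(i,l)}$. If $y\in\mc Y$ is strictly positive, the policy $p_x=y_x/(y_x+z_x)$ makes $(x_t)$ an irreducible Markov chain with stationary law $y+z$. Conversely, every policy with $p_x\in(0,1)$ at ages below $K$ arises in this way. The \emph{optimal probing rate} is
\begin{equation}\label{eq:lp}
q^*=\min\{q(y):y\in\mc Y,\ r(y)\ge0\},
\end{equation}
where $q(y)=\sum_xy_x$ and $r(y)=\sum_xy_xr_x=\sum_xo_x(\beta y_x-z_x)$. Let $\mc Y^*$ be the set of minimizers. Continuous probing has a drift $r(y)=:\gamma>0$. Mixing its frequencies with a small multiple of a strictly positive element of $\mc Y$ gives a strictly positive $y^\circ\in\mc Y$ with $r(y^\circ)>0$.

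\head{Second-Order Constant.} Let $\mc D$ be the set of pairs $(\lambda,\Delta)\in\mathbb R_+\times\mathbb R_+^{\mc X}$ such that, for some $h\in\mathbb R^{\mc S}$,
\begin{equation}\label{eq:dual}
\Delta_x=1-q^*k-\lambda r_x+\sum_jG_x(j)h(j)-h(i)\qquad\text{for all }x=(i,k)\in\mc X.
\end{equation}
These are the optimal dual solutions of \eqref{eq:lp}, so $\mc D$ is nonempty. Each of them satisfies
\begin{equation}\label{eq:identity}
q(y)=q^*+\lambda r(y)+\Delta\cdot y\qquad\text{for all }y\in\mc Y.
\end{equation}
In words, $\lambda$ is the price of a unit of reserve and $\Delta_x$ is the excess cost of a probe at $x$. Taking $y=y^\circ$ shows that $\mc D$ is bounded, and hence a polytope. With $\bar\lambda$ the largest $\lambda$ in $\mc D$, define
\begin{equation}\label{eq:C}
J=\min_{y\in\mc Y^*}\ \max_{(\lambda,\Delta)\in\mc D}\ \sum_xz_x\sqrt{v_x\Delta_x},\qquad\qquad C=3\Big(\frac{\bar\lambda^2J^2}{2}\Big)^{1/3}.
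\end{equation}
Call $\alpha$ \emph{regular} if $\lambda$ is constant on $\mc D$ or $J=0$.

\begin{lemma}\label{lem:regular}
Under Assumption~\ref{ass}, all but finitely many $\alpha$ are regular.
\end{lemma}

\begin{proof}
Suppose that $\lambda_1\ne\lambda_2$ both occur in $\mc D$. By \eqref{eq:identity}, $q-\lambda_1r\ge q^*$ and $q-\lambda_2r\ge q^*$ on $\mc Y$. Both are equalities on $\mc Y^*$, and therefore at some vertex $y$ of $\mc Y$. This vertex has $r(y)=0$ and $q(y)=q^*$. If $\sum_xo_xy_x=0$, then $o_xz_x=0$ for all $x$, so $J=0$. Otherwise the equation $r(y)=0$ determines $\alpha$. Finally, $\mc Y$ has finitely many vertices and does not depend on $\alpha$.
\end{proof}

\section{Certified-Reserve State Probing}\label{sec:crsp}

This section describes CRSP and then proves its MQE guarantee, its cost bound, and the converse.

\head{CRSP.} The reserve $B_t$ is not observable. CRSP keeps an observable account $W_t$ that bounds it from below, and it omits a probe only when the account is at least $1$. Given a horizon $T\ge2$, used only for tuning, and $\delta\in(0,1)$, set
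\begin{gather*}
L=\log(2/\delta),\qquad \rho=T^{-1/3},\qquad \theta_2=T^{-1/2},\\
n=\lceil T^{2/3}\rceil,\qquad \ell=\lceil T^{1/2}\rceil,\qquad T_2=\lceil T^{5/6}\rceil,\qquad T_3=T-T_2.
\end{gather*}
The account starts at $0$. At step $t$ it changes by $D_t=\beta O_tP_t-\xi_t$, where $\xi_t$ is a charge for possible misses. There are three phases (Algorithm~\ref{alg}).

\smallskip\noindent$\bullet$ Phase 1 uses the worst-case charge $\xi_t=1-P_t$ and records $n$ probes at every context. Let $\hat G_x$ and $\hat o_x$ be the empirical state distribution and outage frequency of the records at $x$. A hat on any other quantity means that it is computed from these estimates.

\smallskip\noindent$\bullet$ Phases $j=2,3$ each begin by deducting a deposit $L/\theta_j$ from the account. With $\theta=\theta_j$, the charge is
\begin{equation}\label{eq:charge}
\xi_t=\begin{cases}\hat o_{x_t},&P_t=0,\\[3pt]
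-\dfrac1\theta\log\Big(1-\dfrac{1-p_t}{p_t}\big(e^{\theta(O_t-\hat o_{x_t})}-1\big)\Big),&P_t=1.\end{cases}
\end{equation}
Phase 2 is short. Its purpose is to earn the large deposit of Phase 3 at the price $\bar\lambda$ per unit, which continuous probing would in general exceed.

\smallskip
We will see that under frequencies $y$ the account drifts at a rate close to
\begin{equation}\label{eq:phi}
\varphi_\theta(y)=r(y)-\frac\theta2\sum_x\frac{v_xz_x^2}{y_x}.
\end{equation}
Accordingly, Phases 2 and 3 are planned by solving
\begin{equation}\label{eq:plan}
\begin{aligned}
\text{minimize}\quad&T_2\,q(\hat y^{(2)})+T_3\,q(\hat y^{(3)})\\
\text{over}\quad&\hat y^{(2)},\hat y^{(3)}\in\hat{\mc Y}\text{ with all entries at least }\rho,\quad \theta_3\in[LT^{-3/4},\theta_2],\\
\text{subject to}\quad&\hat\varphi_{\theta_2}(\hat y^{(2)})\ge L/(\theta_3T_2),\qquad \hat\varphi_{\theta_3}(\hat y^{(3)})\ge0.
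\end{aligned}
\end{equation}
For each value of the scalar $\theta_3$, this is a convex program.

\begin{algorithm}[t]
\caption{Certified-Reserve State Probing (CRSP)}\label{alg}
\begin{algorithmic}[1]
\small
\Require target $\alpha$; confidence parameter $\delta$; timeout $K$; tuning horizon $T$
\State probe at every step until $W\ge n|\mc S|K^2$ \Comment{Phase 1}
\While{some context has fewer than $n$ records}
  \State let $i$ be the state just probed
  \If{some $(i,k)$ has fewer than $n$ records} probe next at the least such age $k$ and record the result
  \Else\ probe at the next step
  \EndIf
\EndWhile
\State solve \eqref{eq:plan}; if it is infeasible, probe at every remaining step
\For{$j=2$ (for $T_2$ steps) and then $j=3$ (indefinitely)} \Comment{Phases 2 and 3}
  \State $W\gets W-L/\theta_j$
  \For{each step $t$ of the phase}
    \If{$W<1$ and no recovery is running} start a \emph{recovery} of $\ell$ steps, cut short if the phase ends
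    \EndIf
    \State $p_t\gets1$ during a recovery, and $p_t\gets\hat y^{(j)}_{x_t}/(\hat y^{(j)}_{x_t}+\hat z^{(j)}_{x_t})$ otherwise
    \State draw $P_t\sim\mathrm{Bernoulli}(p_t)$, act, and set $W\gets W+\beta O_tP_t-\xi_t$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\head{Missed Query Error Guarantees.} The first result needs no assumption on the system.

\begin{proposition}[Exact control at all times]\label{prop:valid}
For every environment, predictor and sequence of utilities, and every $T\ge2$ and $\delta\in(0,1)$, CRSP satisfies
\[
\PP[\MQE_t\le\alpha\text{ for all }t\ge1]\ge1-\delta.
\]
\end{proposition}

\begin{proof}
In Phases 2 and 3 we have $\theta\le\rho\le p_t$, so $(1-p_t)e^\theta<1$ and \eqref{eq:charge} is well defined. Let $X_t=O_t-\hat o_{x_t}$. Conditionally on the entire past and on $s_t$,
\[
\E\,e^{\theta(O_t(1-P_t)-\xi_t)}=(1-p_t)e^{\theta X_t}+p_t\cdot\frac{1-(1-p_t)e^{\theta X_t}}{p_t}=1.
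\]
The running product of these factors within Phase $j$ is therefore a nonnegative martingale started at $1$. By Ville's inequality, such a martingale ever reaches $e^L$ with probability at most $e^{-L}=\delta/2$. So, with probability at least $1-\delta$, in neither phase do the misses ever exceed the charges by more than the deposit. In Phase 1 the charges always cover the misses. On this event, the reserve is at least the account at all times.

A probe is omitted only when the account is at least $1$. In Phases 2 and 3 this is the recovery rule. In Phase 1 it holds because fewer than $n|\mc S|K^2$ probes are omitted. Thus, on the same event, $B_t$ decreases only from a value of at least $1$, and by at most $1$. Hence $B_t\ge0$ for all $t$.
\end{proof}

\head{Probing Rate Guarantees.} In this part, implied constants and the meaning of ``large $T$'' depend only on $\alpha$, $K$, $G$ and the function $O$.

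\begin{proposition}[Cost of CRSP]\label{prop:upper}
Under Assumption~\ref{ass}, for every $\alpha\in(0,1)$, and uniformly over $T\ge2$ and $\delta$ with $L\le T^{1/6}$, CRSP satisfies
\[
\E Q_T\le q^*T+C\,T^{2/3}L^{1/3}+\bO(T^{2/3}).
\]
\end{proposition}

The proof uses three lemmas. They construct a good plan, transfer it to the estimated model, and show that the closed loop follows it.

\begin{lemma}\label{lem:plan}
For large $T$, all $\theta\in(0,\theta_2]$ and all $\sigma\in[0,T^{-1/12}]$, there is $y\in\mc Y$ with all entries at least $2\rho$ such that
\[
\varphi_\theta(y)\ge\sigma,\qquad q(y)\le q^*+\bar\lambda\sigma+J\sqrt{2\bar\lambda\theta}+\bO(\rho).
\]
\end{lemma}

\begin{proof}
Let $y^*$ attain the minimum in \eqref{eq:C}. We first show that, for all small enough $e\in\mathbb R_+^{\mc X}$ and $\sigma'\ge0$, some $y\in\mc Y$ with $\|y-y^*\|=\bO(\|e\|+\sigma')$ satisfies
\begin{equation}\label{eq:perturbed}
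y\ge e,\qquad r(y)\ge\sigma',\qquad q(y)\le q^*+\bar\lambda\sigma'+\max_{\mc D}\Delta\cdot e.
\end{equation}
Minimize $q$ over $\mc Y$ under the first two constraints. This program is feasible, thanks to $y^\circ$, and its value is at least $q^*$. Its dual maximizes $g+\lambda\sigma'+\Delta\cdot e$ over all $(g,h,\lambda,\Delta)$ with $\lambda,\Delta\ge0$ that satisfy \eqref{eq:dual} with $g$ in place of $q^*$. This polyhedron does not depend on $(e,\sigma')$, so a fixed finite subset of it contains a maximizer whenever the maximum is finite. All its points have $g\le q^*$. For small $(e,\sigma')$, the points of the finite subset with $g<q^*$ have objective below $q^*$. So some maximizer has $g=q^*$, and \eqref{eq:perturbed} has a solution in $\mc Y$.

Hoffman's bound \cite{hoffman} states that the distance from a point to the nonempty solution set of a linear system is at most a constant times the point's largest constraint violation, where the constant depends only on the coefficient matrix. Applying it to $y^*$ gives the claimed distance.

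If $\bar\lambda=0$, take $e_x=2\rho$ and $\sigma'=\sigma+T^{-1/6}$. The subtracted term in \eqref{eq:phi} is then at most $\theta/\rho\le T^{-1/6}$, which proves the lemma in this case.

Let $\bar\lambda>0$ and put $w_x=z^*_x\sqrt{v_x}$. Let $\mc Z$ be the set of contexts with $\Delta_x=0$ throughout $\mc D$, and let $\mc I=\{x\notin\mc Z:w_x>0\}$. Let $\Delta^*$ maximize $\sum_xw_x\sqrt{\Delta_x}$ over $\mc D$; the maximum is $J$. Since $\mc D$ is convex and the square root has infinite slope at $0$, we have $\Delta^*_x>0$ on $\mc I$. First-order optimality then gives
\[
\sum_{x\in\mc I}w_x\Delta_x/\sqrt{\Delta^*_x}\le J\qquad\text{throughout }\mc D.
\]
Choose
\[
e_x=2\rho+\begin{cases}w_x\sqrt{\bar\lambda\theta/(2\Delta^*_x)},&x\in\mc I,\\ T^{-1/6},&x\in\mc Z,\\ 0,&\text{otherwise},\end{cases}
\]
so that $\max_{\mc D}\Delta\cdot e\le J\sqrt{\bar\lambda\theta/2}+\bO(\rho)$. For any $\sigma'\le2T^{-1/12}$, the vector $y$ found above has $z_x\sqrt{v_x}=w_x+\bO(T^{-1/12})$. Consequently
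\[
\frac{\theta v_xz_x^2}{2y_x}\le\begin{cases}w_x\sqrt{\theta\Delta^*_x/(2\bar\lambda)}+\bO(\sqrt\theta\,T^{-1/12}),&x\in\mc I,\\ \theta T^{1/6},&x\in\mc Z,\\ \bO(\theta T^{-1/6}/\rho),&\text{otherwise}.\end{cases}
\]
As $\theta\le T^{-1/2}$, these terms sum to at most $J\sqrt{\theta/(2\bar\lambda)}+c_0\rho$, with $c_0$ independent of $\sigma'$. Take $\sigma'=\sigma+J\sqrt{\theta/(2\bar\lambda)}+c_0\rho$, which is at most $2T^{-1/12}$ for large $T$. Both claims now follow from \eqref{eq:perturbed}.
\end{proof}

Let $\varepsilon=\max_{x,j}|\hat G_x(j)-G_x(j)|$ and $\bar\varepsilon=\varepsilon+\rho$.

\begin{lemma}\label{lem:transfer}
Let $T$ be large, $\varepsilon\le T^{-1/6}$ and $\theta\le\theta_2$. Let $y$ and $\hat y$ be the frequencies, under $G$ and $\hat G$, of one policy with $p_x\in(0,1)$ at ages below $K$. Then $\hat y_x/y_x=1+\bO(\varepsilon)$ for all $x$. If either vector has all entries at least $\rho$, then
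\[
|q(\hat y)-q(y)|+|\hat\varphi_\theta(\hat y)-\varphi_\theta(y)|=\bO(\varepsilon).
\]
\end{lemma}

\begin{proof}
We use the entrywise perturbation argument of \cite{ocinneide}. Almost surely, $\hat G$ vanishes wherever $G$ does. For large $T$, the two context chains therefore have the same transitions, with probabilities in ratio $1+\bO(\varepsilon)$. By the Markov chain tree theorem \cite{tree}, the stationary probability of a state of an irreducible chain is proportional to the sum, over spanning trees directed towards it, of the product of the transition probabilities on the tree. Each product has $|\mc X|-1$ factors, which gives the first claim. The same ratio bound then holds for $z$. The second claim follows because $\hat o-o$ and $\hat v-v$ are $\bO(\varepsilon)$ and $\theta/y_x=\bO(1)$.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $T$ be large and $\varepsilon\le T^{-1/6}$. Consider the first $N\le T$ steps of Phase 2 or 3, with parameters $(\theta,\hat y)$, and condition on the observations made before the phase. Suppose that $\hat\varphi_\theta(\hat y)\ge\sigma$ for some $\sigma\in[0,T^{-1/12}]$. Count time from the start of the phase, and let $W_0$ be the account after the deposit. Then
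\[
\E\sum_{t=1}^NP_t\le Nq(\hat y)+\bO\big((-W_0)^++T\bar\varepsilon\big),\qquad \E(W_0+N\sigma-W_N)^+=\bO(T\bar\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $y$ be the true frequencies of the planned policy. By Lemma~\ref{lem:transfer}, $y_x\ge\rho/2$ for all $x$.

\emph{Drift.} Consider a step outside a recovery, at context $x$, with probing probability $p\ge\rho$. Put $X=O_t-\hat o_x$. Since $\theta/p\le T^{-1/6}$, expanding \eqref{eq:charge} on $\{P_t=1\}$ gives
\[
p\,\xi_t=(1-p)X+\frac{\theta(1-p)^2}{2p}X^2+\bO(\theta+\theta^2/p^2),
\]
and the remainder is $\bO(\rho)$. We have $\E X=o_x-\hat o_x$ and $\E X^2=v_x+(o_x-\hat o_x)^2$. So $D_t$ has conditional second moment $\bO(1/\rho)$ and conditional mean
\[
f(x)=\beta p\,o_x-(1-p)o_x-\frac{\theta(1-p)^2}{2p}v_x+\bO(\bar\varepsilon)=\bO(1).
\]
The mean of $f$ under the stationary law $\nu=y+z$ is $\varphi_\theta(y)+\bO(\bar\varepsilon)$, which is at least $\sigma-\bO(\bar\varepsilon)$ by Lemma~\ref{lem:transfer}. During a recovery, $D_t=\beta O_t$ has conditional mean $\beta o_x$, whose stationary mean under continuous probing is $\gamma$.

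\emph{Hitting times.} Let $\Pi$ be the transition matrix of the context chain under the planned policy. Every possible transition has stationary flow $\nu_x\Pi(x,x')$ at least a constant times $\rho$. The mean return time to $x$ is $1/\nu_x$, so the mean time to reach $x$ from $x'$ is at most $1/(\nu_x\Pi(x,x'))=\bO(1/\rho)$. By irreducibility and the triangle inequality, all mean hitting times are $\bO(1/\rho)$.

For a function $f=\bO(1)$ with stationary mean $\bar f$, let $u(x)$ be the expected sum of $f-\bar f$ from $x$ until a fixed context is reached. Then
\begin{equation}\label{eq:poisson}
f-\bar f=u-\Pi u,\qquad \|u\|_\infty=\bO(1/\rho).
\end{equation}
Under continuous probing the chain has a single recurrent class, and \eqref{eq:poisson} has a solution of size $\bO(1)$.

\emph{Fluctuations.} Whether step $t$ belongs to a recovery is determined by the past. Write $f_t,\bar f_t,u_t,\Pi_t$ for the objects of the mode in force at step $t$. By \eqref{eq:poisson},
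\begin{equation}\label{eq:decomp}
D_t=\bar f_t+u_t(x_t)-u_t(x_{t+1})+\zeta_t,
\end{equation}
where $\zeta_t=[D_t-f_t(x_t)]+[u_t(x_{t+1})-\Pi_tu_t(x_t)]$ is a martingale difference. Let $F_t$ count the recovery steps up to $t$. The first $t$ steps consist of at most $2F_t/\ell+3=\bO(\sqrt T)$ stretches of constant mode. Since $\Pi_tu_t=u_t+\bO(1)$,
\[
\E\big[(u_t(x_{t+1})-\Pi_tu_t(x_t))^2\big]\le\E\big[u_t(x_{t+1})^2-u_t(x_t)^2\big]+\bO(1/\rho).
\]
The differences of squares telescope within each stretch. Hence
\[
\sum_{t\le N}\E\zeta_t^2=\bO(T/\rho+\sqrt T/\rho^2)=\bO(T^{4/3}).
\]
By Doob's inequality, $Z=\max_{t\le N}|\zeta_1+\dots+\zeta_t|$ has mean $\bO(T^{2/3})=\bO(T\rho)$.

\emph{Recoveries.} Summing \eqref{eq:decomp} gives, for $0\le t\le N$ and large $T$,
\begin{align}
W_t&\ge W_0+(t-F_t)\sigma+\gamma F_t-\bO\big((F_t/\ell+1)/\rho\big)-\bO(T\bar\varepsilon)-Z\notag\\
&\ge W_0+t\sigma+\gamma F_t/2-\bO(T\bar\varepsilon)-Z,\label{eq:account}
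\end{align}
because $\sigma$ and $1/(\ell\rho)$ tend to zero. Taking $t=N$ proves the second claim.

If the last recovery starts at step $t+1$, then $W_t<1$ and $F_N\le F_t+\ell$. So \eqref{eq:account} yields $\E F_N=\bO((-W_0)^++T\bar\varepsilon)$. Finally, apply the decomposition \eqref{eq:decomp} to $P_t$ in place of $D_t$. The stationary means are now $q(y)$ and $1$, so
\[
\E\sum_{t\le N}P_t\le Nq(y)+\E F_N+\bO\big((\E F_N/\ell+1)/\rho\big).
\]
With Lemma~\ref{lem:transfer}, this proves the first claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Since $Q_T\le T$, we may assume that $T$ is large. Under continuous probing, the mean time to the next outage and the mean time to reach any given state are bounded. Hence Phase 1 lasts $\bO(n)$ steps on average. Each record at $x$ has conditional law $G_x$, so $\E\varepsilon^2=\bO(1/n)$. It follows that $\E\bar\varepsilon=\bO(\rho)$ and $\PP[\varepsilon>T^{-1/6}]=\bO(\rho)$. The latter event contributes $\bO(T^{2/3})$ to $\E Q_T$, so assume $\varepsilon\le T^{-1/6}$.

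We exhibit a feasible point of \eqref{eq:plan}. Put $\theta=(2\bar\lambda L^2/(J^2T^2))^{1/3}$ if $\bar\lambda J>0$, and $\theta=\theta_2$ otherwise. As $L\le T^{1/6}$, for large $T$ we have $\theta\in[LT^{-3/4},\theta_2]$ and $L/(\theta T_2)=\bO(T^{-1/9})$. Apply Lemma~\ref{lem:plan} with the parameter pairs $(\theta_2,\,L/(\theta T_2)+c_1\varepsilon)$ and $(\theta,\,c_1\varepsilon)$, where $c_1$ is the constant in the second claim of Lemma~\ref{lem:transfer}. By that lemma, the frequencies of the two resulting policies under $\hat G$ are feasible for \eqref{eq:plan} with $\theta_3=\theta$. The optimal value of \eqref{eq:plan} is therefore at most
\begin{equation}\label{eq:value}
q^*T+\frac{\bar\lambda L}{\theta}+TJ\sqrt{2\bar\lambda\theta}+\bO\big(T_2\sqrt{\theta_2}+T\bar\varepsilon\big)=q^*T+C\,T^{2/3}L^{1/3}+\bO(T\bar\varepsilon).
\end{equation}

Now consider the plan actually chosen. Phase 2 starts with $W_0\ge-L/\theta_2\ge-T^{2/3}$, and Lemma~\ref{lem:phase} applies with $N=T_2$ and $\sigma=L/(\theta_3T_2)\le T^{-1/12}$. Since $T_2\sigma$ equals the next deposit, Phase 3 starts with an account whose negative part has mean $\bO(T\bar\varepsilon)$. Apply Lemma~\ref{lem:phase} again, with $N=T_3$ and $\sigma=0$. Given Phase 1, the mean number of probes in the $T$ steps that follow it is thus at most \eqref{eq:value} plus $\bO(T\bar\varepsilon)$. Adding the length of Phase 1 and averaging completes the proof.
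\end{proof}

\head{Converse.} Write $H=T^{2/3}L^{1/3}$. The next result asks for less than CRSP provides: the MQE is controlled only at time $T$, and $o(H)$ extra misses are tolerated. For fixed tuning parameters, the slack in \cite{ocsp,kiyani} amounts to $\bO(\sqrt{T\log(T/\delta)})=o(H)$ extra misses.

\begin{proposition}[Optimality of both terms]\label{prop:lower}
Fix an MDP, predictor and utility that satisfy Assumption~\ref{ass}, and let $\alpha$ be regular. Let $\delta=\delta_T\to0$ with $L=o(T)$, and let $0\le\omega_T=o(H)$. For each $T$, take any policy with timeout $K$, possibly depending on the MDP, such that in every environment
\begin{equation}\label{eq:weak}
\PP\big[N_T(\MQE_T-\alpha)>\omega_T\big]\le\delta.
\end{equation}
Then, in the MDP, $\PP[Q_T\le q^*T+(C-\kappa)H]\to0$ for every $\kappa>0$. If also $\delta\le T^{-1/3}$, then
\[
\E Q_T\ge q^*T+(C-o(1))\,T^{2/3}L^{1/3}.
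\]
\end{proposition}

\begin{proof}
The sum in \eqref{eq:C} is continuous, linear in $y$ and concave in $\Delta$, and both sets are compact and convex. The minimax theorem therefore provides $(\lambda,\Delta)\in\mc D$ with
\begin{equation}\label{eq:saddle}
\sum_xz_x\sqrt{v_x\Delta_x}\ge J\qquad\text{for all }y\in\mc Y^*.
\end{equation}
By regularity, $\lambda J=\bar\lambda J$. We may assume $P_T=1$, as this adds at most one probe and preserves \eqref{eq:weak}.

\emph{Cost decomposition.} Let $n_x$ and $m_x$ count the probed and unprobed visits to $x$. Then $\sum_{i,k}k\,n_{(i,k)}=T$ and $m_{(i,k)}=\sum_{l>k}n_{(i,l)}$. Put
\[
A=\sum_xn_x\Delta_x\ge0,\qquad \bar B=\sum_xn_xr_x=\sum_xo_x(\beta n_x-m_x).
\]
The number of probes that return state $j$ differs from $\sum_kn_{(j,k)}$ by at most one. In the MDP, it differs from $\sum_xn_xG_x(j)$ by a martingale with bounded increments. So the counts $(n_x)$ satisfy the balance equations of $\mc Y$ up to errors of mean size $\bO(\sqrt T)$. Summing \eqref{eq:dual} over the probes gives
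\begin{equation}\label{eq:cost}
Q_T-q^*T=A+\lambda\bar B+E,\qquad \E|E|=\bO(\sqrt T).
\end{equation}

\emph{Alternative environments.} Let $\psi=H/T\to0$, so that $\psi^2H=L$. For a fixed $\tau\ge0$, let $\PP_\tau$ refer to the environment that draws $s_t$ afresh from $G^\tau_{x_t}$, where
\[
G^\tau_x(j)=G_x(j)\Big[1+\tau\psi\sqrt{\Delta_x/v_x}\,\big(O(x,j)-o_x\big)\Big]
\]
if $v_x>0$, and $G^\tau_x=G_x$ otherwise. For large $T$ this is a distribution, with outage probability $o_x+\tau\psi\sqrt{v_x\Delta_x}$. The agent's observations have the same law under $\PP_0$ as in the MDP.

Under $\PP_\tau$, the reserve $B_T$ differs by a martingale with bounded increments from
\[
\bar B_\tau=\bar B+\tau\psi\sum_x\sqrt{v_x\Delta_x}\,(\beta n_x-m_x),
\]
which is a function of the observations. By \eqref{eq:reserve}, \eqref{eq:weak} and Azuma's inequality, there is a deterministic $\omega'_T=\bO(\omega_T+\sqrt{TL})=o(H)$ such that the event $\mc E_\tau=\{\bar B_\tau<-\omega'_T\}$ has $\PP_\tau[\mc E_\tau]\le2\delta$.

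\emph{Change of measure.} We claim that, for fixed $a>0$,
\begin{equation}\label{eq:change}
\PP_0[\mc E_\tau\cap\{A\le aH\}]\to0\qquad\text{if }\tau^2a<2.
\end{equation}
The log-likelihood ratio of the observations is $\Lambda=\sum_tP_t\log(G_{x_t}(s_t)/G^\tau_{x_t}(s_t))$. Under $\PP_0$, a probe at $x$ contributes a term with conditional mean at most $(1+o(1))\tau^2\psi^2\Delta_x/2$ and conditional variance $\bO(\psi^2\Delta_x)$. Stop the sum of the centered terms when the running value of $A$ first exceeds $aH$. The stopped sum has variance $\bO(\psi^2H)=\bO(L)$, and $L\to\infty$. Fix $\vartheta\in(\tau^2a/2,1)$. Chebyshev's inequality gives $\PP_0[\Lambda>\vartheta L,\ A\le aH]\to0$. Also
\[
\PP_0[\mc E_\tau\cap\{\Lambda\le\vartheta L\}]\le e^{\vartheta L}\,\PP_\tau[\mc E_\tau]\le4e^{-(1-\vartheta)L}\to0.
\]
This proves \eqref{eq:change}.

\emph{Trading exploration against reserve.} Fix $\kappa>0$. For each of the finitely many $a\in\{\kappa,2\kappa,\dots\}$ with $a\le C+2\kappa$, put $\tau_a=\sqrt{2/(a+\kappa)}$. Discard $\mc E_0$, the events in \eqref{eq:change} for the pairs $(\tau_a,a)$, and the event that $E$ or a balance error exceeds $T^{0.6}$ in absolute value. Their total probability in the MDP tends to zero.

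Suppose that $Q_T\le q^*T+CH$ on what remains. Since $\bar B\ge-o(H)$, \eqref{eq:cost} gives $A\le(C+o(1))H$. The vector $(n_x/T)$ satisfies the linear conditions defining $\mc Y^*$ up to $o(1)$, so by Hoffman's bound it is within $o(1)$ of $\mc Y^*$. Using \eqref{eq:saddle},
\[
\sum_xm_x\sqrt{v_x\Delta_x}\ge(J-o(1))T,\qquad\text{while}\qquad\sum_xn_x\sqrt{v_x\Delta_x}=\bO(A)=o(T).
\]
Let $a$ be the least grid point with $A\le aH$, so that $A\ge(a-\kappa)H$. Then $\mc E_{\tau_a}$ does not occur, which forces $\bar B\ge(\tau_aJ-o(1))H$. By \eqref{eq:cost},
\[
\frac{Q_T-q^*T}{H}\ge(a+\kappa)+\lambda J\sqrt{\frac2{a+\kappa}}-2\kappa-o(1)\ge C-2\kappa-o(1),
\]
because $\inf_{a'>0}(a'+\lambda J\sqrt{2/a'})=C$. As $\kappa$ is arbitrary, the first claim follows.

For the second claim, $A+\lambda\bar B$ is at least $-o(H)$ outside $\mc E_0$, and it is always at least $-\lambda T$. The event $\mc E_0$ therefore lowers its mean by at most $2\lambda\delta T=o(H)$. Combine this with the first claim and \eqref{eq:cost}.
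\end{proof}

For regular $\alpha$ and $2e^{-T^{1/6}}\le\delta\le T^{-1/3}$, Propositions~\ref{prop:valid}--\ref{prop:lower} show that the least possible value of $\E Q_T$ equals the right side of \eqref{eq:main}. The alternative environments in the converse use the times of past probes, which a probed device knows. We do not claim that $C$ is optimal if validity is required only against environments that cannot detect probes.

\head{Policies Without a Timeout.} The rate $q^*$ is nonincreasing in $K$; call its limit $q^*_\infty$. Over $T$ steps, any policy with $P_T=1$ has timeout $T$. The dual solutions are bounded uniformly in $K$. Indeed, \eqref{eq:identity} at continuous probing gives $\lambda\le1/\gamma$. Also, \eqref{eq:dual} gives $h(i)\le1+\sum_jG_{(i,1)}(j)h(j)$, which bounds $\max h-\min h$ by the largest mean hitting time under continuous probing. Taking expectations in \eqref{eq:cost} with $K=T$, and using $\E\bar B=\E B_T$, we find that every policy with $\E B_T\ge-o(T)$ has $\E Q_T\ge(q^*_\infty-o(1))T$. So CRSP with a large $K$ comes arbitrarily close to the best rate of any policy.

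Proposition~\ref{prop:lower} also extends to policies without a timeout if, for the dual solution used in its proof, the right side of \eqref{eq:dual} is at least $ck$ for all $k>K$ and some $c>0$. In that case \eqref{eq:cost} holds with sums over all ages and with $A\ge0$. Perturb only the contexts in $\mc X$. Intervals between probes that are longer than $K$ occupy $\bO(A)=o(T)$ steps in the last part of the proof, so the counts restricted to $\mc X$, divided by $T$, still approach $\mc Y^*$. The rest is unchanged.

\section{Examples}\label{sec:examples}

We work out two systems analytically. The first has a positive constant $C$, and the second separates CRSP from OCSP.

\head{Tracking a Binary State.} Let the state be a bit that flips with probability $1/4$ at each step. The agent earns utility $1$ for guessing the bit and $0$ otherwise. Take the exact belief, $R_{\max}=1/2$, $\alpha=1/2$ and $K=3$. At age $k$,
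\[
o_{(i,k)}=\tfrac12(1-2^{-k}),\qquad r_{(i,k)}=\tfrac12(3-k-3\cdot2^{-k}).
\]
The frequencies $y_{(i,1)}=0$, $y_{(i,2)}=1/8$, $y_{(i,3)}=1/12$ have $r(y)=0$ and $q(y)=5/12$. With this rate, $\lambda=4/3$ and $h=0$, formula \eqref{eq:dual} gives
\[
\Delta_{(i,k)}=k/4-1+2^{1-k}.
\]
This equals $1/4,0,0$ for $k=1,2,3$, and it is at least $k/32$ for $k\ge4$. Hence $q^*=5/12$.

Complementary slackness at the two contexts of age $2$ forces $\lambda=4/3$ and a constant $h$, so $\mc D$ is a single point. Every optimal $y$ vanishes at age $1$, where $\sum_iz_{(i,1)}=5/12$ and $v_{(i,1)}=3/16$. Thus $J=5\sqrt3/96$ and $C^3=25/128$. For $\delta=1/T$, the least mean number of probes among all policies with the guarantee of Proposition~\ref{prop:valid}, with or without a timeout, is
\[
\frac5{12}\,T+(1+o(1))\Big(\frac{25}{128}\,T^2\log T\Big)^{1/3}.
\]

\head{Comparison with OCSP.} Let $\hat O_t$ be the outage probability under the belief. OCSP \cite{ocsp} has parameters $\rho_0\in(0,1-\alpha]$, $\eta>0$ and $\mu_1\in[0,1]$, and it uses
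\[
p_t=\rho_0+(1-\rho_0)\mathbf 1[\hat O_t\ge\mu_t],\qquad \mu_{t+1}=\mu_t-\eta\,\frac{O_tP_t}{p_t}(1-p_t-\alpha).
\]
The threshold decreases only when it is positive, and by at most $\eta/\rho_0$. Hence
\begin{equation}\label{eq:ocsp}
\E\sum_{t\le T}O_t(1-P_t-\alpha)=\frac{\mu_1-\E\mu_{T+1}}{\eta}\le\frac1\eta+\frac1{\rho_0}.
\end{equation}
In particular, under Assumption~\ref{ass} the long-run rate of OCSP is never below $q^*_\infty$. Thresholding the true outage probability is optimal when queries do not affect the future \cite[Thm.~3.1]{kiyani}. In closed loop, OCSP can be far from optimal even with this score.

\begin{proposition}[Suboptimality of OCSP]\label{prop:gap}
Let $\alpha=1/d$ for an integer $d\ge2$, and let $\kappa>0$. There are an MDP with exact belief and a timeout $K$ that satisfy Assumption~\ref{ass} and for which OCSP, with any $\rho_0$, $\eta$ and $\mu_1$, has
\[
\liminf_{T\to\infty}\E Q_T/T\ge(1/\alpha-\kappa)\,q^*.
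\]
\end{proposition}

\begin{proof}
A robot advances one position per step around a cycle of $m>d$ positions, and $\mc A=\{0,1\}$. Action $1$ at position $d$ sends it through a detour of $m^2$ positions before it reaches position $d+1$. Call positions $1,\dots,d$ and those of the detour \emph{noisy}. The state is the position together with a bit, which is a fresh fair coin at noisy positions and $0$ elsewhere. The utility is $2$ if action and bit are both $0$, it is $1$ if both are $1$, and it is $0$ otherwise. Let $R_{\max}=1/2$ and $K=m$.

The candidate action is always $0$, the context determines the position, and an outage occurs exactly when the bit is $1$. The score is $1/2$ at all noisy positions, and Assumption~\ref{ass} holds. Probing exactly at positions $1,\dots,d-1$ avoids the detour and has zero drift, so $q^*\le(d-1)/m$.

Consider OCSP. All rates below are expected counts divided by $T$, and we omit terms that vanish as $T\to\infty$. A probe at position $d$ starts the detour with probability $1/2$, so such probes have rate at most $2/m^2$. At position $j<d$, independently of the current probing probability, the bits at positions $j,\dots,d-1$ are all $0$ with probability $2^{j-d}$. In that case the threshold does not move, and position $d$ has the same probing probability as position $j$. Hence probes at positions $1,\dots,d$ have total rate at most $2^{d+1}/m^2$.

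Let $\pi$ be the rate of noisy steps and $\pi_0$ the rate of unprobed noisy steps. The current bit is independent of $P_t$ at a noisy step, so \eqref{eq:ocsp} gives $\pi_0\le\alpha\pi$. The robot is on the main cycle at rate at least $1-\pi$, and a share $d/m$ of those steps are noisy. Therefore
\[
\alpha\pi\ge\pi_0\ge(1-\pi)\frac dm-\frac{2^{d+1}}{m^2}.
\]
The probing rate is at least
\[
\pi-\pi_0\ge(1-\alpha)\pi\ge\frac{d-1}{m}\cdot\frac{1-2^{d+1}/(dm)}{\alpha+d/m}.
\]
The last factor tends to $1/\alpha$ as $m\to\infty$.
\end{proof}

\section{Conclusions}

The MQE can be held at or below its target at all times, under arbitrary dynamics, by a policy whose cost in an unknown MDP is optimal to second order. The cost bound uses a known horizon and a predictor that resets at each probe. It is an asymptotic statement: its remainder is not optimized and may dominate at moderate horizons, and we have not run simulations. Open questions include the sharp constant at the finitely many irregular targets, the order of the excess cost when $C=0$, and predictors with longer memory.

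\end{document}
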